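# Rényi Dimensions Determine the Regret of Bayesian Optimization with Cost-varying Variable Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bayesian optimization with cost-varying variable subsets* (BOCVS), the learner pays to set some query variables and then observes the randomly sampled values of the others. We ask which property of the sampling distributions determines the regret, and what observing the sampled values is worth. For Matérn kernels and large budgets, we find the minimax cost-varying regret up to logarithmic factors, for every collection of control sets and all distributions, with and without these observations. Without them, the regret exponent is determined by the Rényi dimension of order 2. With them, the exponent $\rho$ is determined by the Rényi dimension of order $2\rho$, and so solves a fixed-point equation. Observation can lower the exponent by up to $1/6$, and this constant is sharp.

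## 1 Introduction

*Bayesian optimization* (BO) usually lets the learner set every input of an expensive black-box function. The BOCVS problem of Tay et al. [1] instead offers a priced menu of *control sets*, and variables outside the chosen set are sampled by the environment. A farm, for example, may fix the pH of a plot and accept whatever nutrient levels the soil provides. It then wants the pH with the best yield on average over the soil.

The randomness has two roles here. It smooths the objective by averaging. It also produces data, since the model reveals the sampled values after each query. The farm needs a soil assay to obtain these values, although yields alone give unbiased estimates of its objective. This raises a question: *How much easier does the randomness make the problem, and must the learner see it to benefit?*

Existing results do not settle either part. The work of [1] proves two upper bounds for its algorithm. One worsens with the range of the distributions and the other improves with their variance. We show that the minimax rate is determined by neither quantity. Our contributions are as follows:

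- We give an explicit formula for the minimax regret, tight up to logarithmic factors, with observed and with hidden random variables (Sec. 4.1). The control sets may be incomparable, and the distributions need no density or other regularity. With observed variables, our algorithm does not need to know the distributions.
- We express both regret exponents through Rényi dimensions and determine the closure of the set of attainable pairs of exponents (Sec. 4.2). Beta distributions already separate the two (Sec. 5).

## 2 Related Work

The work of [2] introduced partially specified queries, [1] added costs, and [3] treated unknown costs. The bounds of [1, 3] use the *maximum information gain* (MIG) $\gamma_T$ in all $d$ variables. Averaged objectives also appear in BO with uncertain inputs [4] and BO of integrals [5]. The closest treatment of our question is [6], which studies contexts that are either hidden or revealed after the action. It handles hidden contexts with mean embeddings, as we do, and its upper bounds for the two cases have the same order.

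With full control, the Matérn minimax regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithmic factors [7, 8]. This is the rate $\sqrt{T\gamma_T}$, for which [9] gives a general lower bound. We borrow bump constructions from [7], phased elimination with maximum-variance sampling from [8, 10], and a projection argument from [11]. Our stopping-time partition is in the tradition of [12]. Fixed points of $L^q$-spectra, which encode Rényi dimensions, are known to give the spectral dimensions of Kreĭn–Feller operators [13]. We know of no earlier connection to regret.

## 3 BO and Gaussian Processes

Let $k$ be a Matérn kernel on $[0,1]^d$ with smoothness $\nu>0$ and $k(x,x)=1$. Let $\mathcal H$ be its *reproducing kernel Hilbert space* (RKHS) and $\phi(x):=k(x,\cdot)$. We use two standard facts. First, $\mathcal H$ is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [14]. Second, the integral formula for the Bessel function gives

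$$k(x,x')=\mathbb E\exp\big(-\|x-x'\|^2/(2L^2)\big), \tag{1}$$

where $L^2$ has a Gamma distribution of shape $\nu$. Thus $L$ has density $O(l^{2\nu-1})$, and $\|\phi(x)-\phi(x')\|^2=O(\|x-x'\|^{\min\{\nu,1\}})$.

For features $\psi_1,\psi_2,\ldots\in\mathcal H$, write $V_t:=I+\sum_{s\le t}\psi_s\otimes\psi_s$. Then $\|v\|_{V_t^{-1}}^2:=\langle v,V_t^{-1}v\rangle$ is the Gaussian process posterior variance of the linear functional represented by $v$, with noise parameter 1.

## 4 BOCVS with Observed and Hidden Variables

The learner has a budget $C$ and distinct control sets $\mathcal I_1,\ldots,\mathcal I_m\subseteq[d]$, at least one of them nonempty. Their costs are scaled so that $1=c_1\le\cdots\le c_m$. Let $d_i:=|\mathcal I_i|$, and let $\mathcal M$ index the control sets that are maximal under inclusion.

An *action* $a=(i,u)$ costs $c_i$ and sets the variables in $\mathcal I_i$ to $u$. The remaining variables $Z$ are drawn from $\mathbb P^{-i}:=\bigotimes_{\ell\notin\mathcal I_i}\mathcal P_\ell$, where the $\mathcal P_\ell$ are arbitrary known distributions on $[0,1]$. The response is $y=f([u,Z])+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. In the **observed** model, which is that of [1], the learner sees $(Z,y)$. In the **hidden** model it sees only $y$.

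The value of an action is $F(a):=\mathbb Ef([u,Z])=\langle f,\bar\phi_a\rangle$, where $\bar\phi_a:=\mathbb E\phi([u,Z])$. Play ends when the chosen action is unaffordable. For $\star\in\{\mathrm{obs},\mathrm{hid}\}$, the minimax cost-varying regret is

$$R^\star(C):=\inf_{\text{learners}}\ \sup_{\|f\|_{\mathcal H}\le B}\ \mathbb E\sum_t c_{i_t}\Big(\max_aF(a)-F(a_t)\Big).$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, the kernel, $B$ and $\sigma$. They do not depend on the distributions or the costs. All proofs are in Appendix A.

### 4.1 Minimax Regret

Fix $i\in\mathcal M$ and write $P=\mathbb P^{-i}$. Let $\mathcal D_j$ be the partition of $[0,1]^{d-d_i}$ into dyadic cubes of side $2^{-j}$. It has one element if $d_i=d$. Let $\omega_i(j):=\sum_{Q\in\mathcal D_j}P(Q)^2$, and define

$$\Gamma_i^{\rm obs}(n):=\sum_{j\ge0}\sum_{Q\in\mathcal D_j}\min\big\{2^{jd_i}P(Q),\ n2^{-2j\nu}P(Q)^2\big\},$$

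$$\Gamma_i^{\rm hid}(n):=\sum_{j\ge0}\min\big\{2^{jd_i},\ n2^{-2j\nu}\omega_i(j)\big\}.$$

Hiding the variables moves the sum over cubes inside the minimum. Finally, put

$$n_i:=C/c_i,\qquad \Psi^\star:=\max_{i\in\mathcal M}\sqrt{c_i\,C\,\Gamma_i^\star(n_i)}.$$

**Theorem 4.1.** *There is a constant $K_0\ge2$ such that, whenever $C\ge(2c_m)^{K_0}$,*

$$\frac{\Psi^{\rm obs}}{\sqrt{\log C}}\lesssim R^{\rm obs}(C)\lesssim\Psi^{\rm obs}\log^2C,\qquad \Psi^{\rm hid}\lesssim R^{\rm hid}(C)\lesssim\Psi^{\rm hid}\log C.$$

*Alg. 1 attains the upper bounds. In the observed model it does not use the distributions.*

The lower bounds allow the learner to use every control set, including those that set the variables left random by the hardest one. At these budgets, such sharing of information saves at most logarithmic factors.

Alg. 1 starts from a grid $\mathcal A_i$ of actions for each $i\in\mathcal M$. The grid has size $C^{O(1)}$ and approximates every $\bar\phi_{(i,u)}$ within $1/C$. The parameter $\beta$ is a sufficiently large constant times $\sqrt{\log C}$.

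> **Algorithm 1** Elimination by the variance of the average
>
> In phase $r=1,2,\ldots$, run Steps 1–3 separately for each nonempty $\mathcal A_i$, with $T:=\lfloor2^rc_m/c_i\rfloor$ and $V_0:=I$. Then run Step 4.
>
> 1. *Observed:* play any action in $\mathcal A_i$ for $T$ iterations, record the sampled values $z'_s$, and set $\hat\phi_{(i,u)}:=T^{-1}\sum_s\phi([u,z'_s])$. *Hidden:* set $\hat\phi_a:=\bar\phi_a$.
> 2. For $t=1,\ldots,T$, play $a_t\in\arg\max_{a\in\mathcal A_i}\|\hat\phi_a\|_{V_{t-1}^{-1}}$. *Observed:* set $\psi_t:=\phi(x_t)$, where $x_t$ is the realized query. *Hidden:* set $\psi_t:=\bar\phi_{a_t}$.
> 3. Set $\hat f:=V_T^{-1}\sum_t\psi_ty_t$. For $a\in\mathcal A_i$, set $\hat F(a):=\langle\hat f,\hat\phi_a\rangle$ and $\Delta_a:=\beta\big(\|\hat\phi_a\|_{V_T^{-1}}+T^{-1/2}\big)$.
> 4. Delete every $a$ with $\hat F(a)+\Delta_a<\max_{a'\in\bigcup_i\mathcal A_i}\big(\hat F(a')-\Delta_{a'}\big)$.

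The exploration bonus of [1] averages the posterior standard deviation. Alg. 1 uses the posterior standard deviation of the average. The next lemma replaces the MIG bound for this smaller quantity.

**Lemma 4.2.** *Play $T\le n_i$ adaptively chosen actions $a_t$ with control set $i\in\mathcal M$, where $n_i\ge2$, and let $\psi_t=\phi(x_t)$. With probability at least $1-C^{-2}$,*

$$\sum_{t\le T}\|\bar\phi_{a_t}\|_{V_{t-1}^{-1}}^2\lesssim\Gamma_i^{\rm obs}(n_i)\log^3C.$$

Intuitively, a learner that sees $Z$ can resolve $f$ finely where $Z$ is common and coarsely where it is rare. A learner that does not see $Z$ has a single resolution.

### 4.2 Regret Exponents

Fix the costs and distributions, and let $\rho^\star:=\limsup_{C\to\infty}\log R^\star(C)/\log C$. The (lower) *Rényi dimension* of $\mathbb P^{-i}$ of order $q>1$ is

$$D_i(q):=\liminf_{j\to\infty}\frac{\log_2\sum_{Q\in\mathcal D_j}\mathbb P^{-i}(Q)^q}{j(1-q)}\in[0,d-d_i].$$

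**Theorem 4.3.** *We have $\rho^\star=\max_{i\in\mathcal M}\rho_i^\star$, where*

$$\rho_i^{\rm hid}=\frac12+\frac{d_i}{2\big(2\nu+d_i+D_i(2)\big)}$$

*and $\rho_i^{\rm obs}$ is the unique solution in $(1/2,1)$ of*

$$\rho=\frac12+\frac{d_i}{2\big(2\nu+d_i+D_i(2\rho)\big)}.$$

Control set $i$ therefore behaves like conventional BO in $d_i$ variables with smoothness $\nu+D_i/2$. Observation changes the order at which $D_i$ is evaluated. Our last result says when this matters and by how much.

**Proposition 4.4.** *(a) If $D_i$ is constant on $(1,2]$, then $\rho_i^{\rm obs}=\rho_i^{\rm hid}$. Otherwise $\rho_i^{\rm obs}<\rho_i^{\rm hid}$.*

*(b) Fix $\nu$. As $d$, the control sets and the distributions vary, the closure of the set of pairs $(\rho^{\rm obs},\rho^{\rm hid})$ is*

$$\Big\{(x,y):\ \tfrac12\le x\le1,\ \ x\le y\le\tfrac1{2-x}\Big\}.$$

*In particular, $\sup(\rho^{\rm hid}-\rho^{\rm obs})=1/6$.*

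### 4.3 Practical Considerations

A fixed surcharge for measuring the random variables changes the costs but not the exponents. When $\rho^{\rm obs}<\rho^{\rm hid}$, paying it gives a better exponent however large it is.

Non-maximal control sets do not appear in Theorem 4.1. In the worst case, any saving from them beyond logarithmic factors is confined to budgets below a fixed power of the cost ratio.

## 5 Examples and Discussion

**(1) Regular distributions give rates polynomially below the MIG rate.** If every $\mathcal P_\ell$ has a square-integrable density, then $D_i=d-d_i$ on $(1,2]$. Both exponents equal $\frac12+\frac{\max_id_i}{2(2\nu+d)}$. Take the incomparable control sets of the airfoil experiment in [1], where $d=5$ and $d_i=2$, and let $\nu=5/2$. A bound of order $\gamma_T\sqrt T$, as in [1, 3], is not sublinear here, and $\sqrt{T\gamma_T}$ has exponent $3/4$. The minimax exponent is $3/5$.

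**(2) Variance and range do not determine the exponent.** The distribution with masses $\frac16,\frac23,\frac16$ at $0,\frac12,1$ has the mean, variance and range of the uniform distribution. It gives $D_i=0$ and the worst possible exponent, whereas the uniform distribution gives the best.

**(3) Observation helps for elementary distributions.** For $\mathrm{Beta}(\theta,1)$ with $\theta\le1$, the $p$-th interval of length $h$ has mass of order $h^\theta p^{\theta-1}$. The $q$-th powers of these masses sum to

$$h^{\min\{q-1,\ \theta q\}+o(1)}. \tag{2}$$

Take $\nu=1/2$, one controlled variable and one $\mathrm{Beta}(1/4,1)$ variable. Then $\rho^{\rm obs}=2/3$ and $\rho^{\rm hid}=7/10$. With many variables, the pair can approach $(1/2,2/3)$.

## 6 Conclusion

For Matérn objectives, the regret exponent of BOCVS depends on the distributions through a Rényi dimension, whose order is set by what the learner observes. A natural next question is the minimax simple regret. There, exploring with a poor control set carries no penalty beyond its price, and our observed-model lower bound does not apply.

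## A Proofs

The proofs use Lemmas A.1–A.3, which are collected in Appendix A.5.

### A.1 Proof of Theorem 4.1

The budget assumption gives $\sqrt C\le n_i\le C$ and $c_m\le\min\{\sqrt C,C/4\}$. Also $\Psi^\star\ge\sqrt C$, since $\Gamma_i^\star(n_i)\ge1$.

#### Upper bounds

Every action is a mixture of actions of a maximal control set. Hence the best grid action is within $B/C$ of optimal. We may analyze the algorithm without its budget stop, since the actual run is a prefix of that run. Let $\bar r$ be the largest $r$ with $2^rc_m\le C$. Fix a phase $r\le\bar r$ and a control set $i$, so that $T\le n_i$.

In the observed model, $\|\hat\phi_a-\bar\phi_a\|$ has mean at most $T^{-1/2}$ and changes by at most $2/T$ when one sample changes. McDiarmid's inequality and a union bound give, with probability at least $1-C^{-2}$,

$$\|\hat\phi_a-\bar\phi_a\|^2\lesssim(\log C)/T\quad\text{for all }a\in\mathcal A_i. \tag{3}$$

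The choices in Step 2 do not use its responses. Conditionally on earlier data and on all the $\psi_t$, the errors $\zeta_t:=y_t-\langle f,\psi_t\rangle$ are therefore independent, centered and $\sqrt{\sigma^2+B^2}$-sub-Gaussian in both models. We have

$$\hat f-f=-V_T^{-1}f+V_T^{-1}\sum_t\psi_t\zeta_t.$$

For every $v$, both $|\langle v,V_T^{-1}f\rangle|\le B\|v\|_{V_T^{-1}}$ and $\sum_t\langle v,V_T^{-1}\psi_t\rangle^2\le\|v\|^2_{V_T^{-1}}$ hold. Take $v=\hat\phi_a$ and use (3). Outside a further event of probability $C^{-2}$, this gives $|\hat F(a)-F(a)|\le\Delta_a$ for all $a\in\mathcal A_i$.

The greedy rule, monotonicity of $V_t$ and (3) give

$$T\max_{a\in\mathcal A_i}\|\hat\phi_a\|^2_{V_T^{-1}}\le\sum_t\|\hat\phi_{a_t}\|^2_{V_{t-1}^{-1}}\lesssim\sum_t\|\bar\phi_{a_t}\|^2_{V_{t-1}^{-1}}+\log C.$$

In the observed model, Lemma 4.2 bounds the last sum. In the hidden model, apply Lemma A.2 with $\Lambda=P$ and the first $j$ such that $n_i2^{-2j\nu}\omega_i(j)\le2^{jd_i}$. Here $j\ge1$, and term $j-1$ of $\Gamma_i^{\rm hid}(n_i)$ equals $2^{(j-1)d_i}$. The sum is thus $\lesssim\Gamma_i^{\rm hid}(n_i)\log C$.

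Let $p=2$ in the observed model and $p=1$ in the hidden model. On the above events, the best grid action survives, and every survivor of phase $r$ is worse than it by at most

$$4\max_a\Delta_a\lesssim\frac{\Psi^\star\log^pC}{\sqrt{C\,2^rc_m}}.$$

For $r<\bar r$, phase $r+1$ costs $O(2^rc_m)$. All actual play after phase $\bar r$ costs at most $C<2^{\bar r+1}c_m$. Summing the geometric series gives regret $O(\Psi^\star\log^pC)$. The first phase adds $O(c_m)$ and the grid adds $O(1)$. The failure events have total probability $O(C^{-2}\log C)$ and add $O(1)$.

#### Lower bounds

**Step 1: Choice of scale.** In the observed model, take $i$ attaining $\Psi^{\rm obs}$. By Lemma A.1(a) with $n=n_i$, some level $j$ satisfies

$$G:=2^{jd_i}\pi_j\gtrsim\Gamma_i^{\rm obs}(n_i)/\log C.$$

In the hidden model, take $i\in\mathcal M$ and $j$ that jointly maximize

$$\min\{c_i2^{jd_i},\ C2^{-2j\nu}\omega_i(j)\},$$

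and write the maximum as $c_iG$. By Lemma A.1(b), $G\asymp\Gamma_i^{\rm hid}(n_i)$ and $\sqrt{c_iCG}\asymp\Psi^{\rm hid}$.

In both models put $h:=2^{-j}$ and $\varepsilon:=\eta\sqrt{G/n_i}$. Here $\eta<1$ is a small constant, on which the implicit constants in Steps 2–5 do not depend. Since $\varepsilon C=\eta\sqrt{c_iCG}$, it suffices to force regret $\varepsilon C/4$.

Lemma A.1(c) gives $h^{-d}\ge G\gtrsim C^{1/(4\nu+2d)}/\log C$. Once $\eta$ is fixed, a large enough $K_0$ therefore ensures

$$\max\{h,h^\nu\}\le\eta/c_m. \tag{4}$$

**Step 2: The instances.** For each $\ell\in\mathcal I_i$, one of $(0,\frac12)$ and $(\frac12,1)$ has $\mathcal P_\ell$-mass at most $1/2$. Let $\vartheta_\ell$ be a smooth $[0,1]$-valued function supported in that interval and equal to 1 on its middle half $S_\ell$. Set

$$f_0(x):=b\prod_{\ell\in\mathcal I_i}\vartheta_\ell(x_\ell),$$

where $b>0$ is a constant with $\|f_0\|_{\mathcal H}\le B/2$. The optimal value under $f_0$ is $b$. By maximality, every other control set leaves some variable of $\mathcal I_i$ random, so its actions have value at most $b/2$.

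Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[0,1]$ and is supported in $(-1,2)$. Rescaling and taking products gives, for each cube $Q$ of side $h$, a function $\chi_Q$ that equals 1 on $Q$ and is supported in its open triple $3Q$.

Each $S_\ell$ contains $\lfloor1/(12h)\rfloor$ disjoint triples of level-$j$ dyadic intervals. At least half of these triples have $\mathcal P_\ell$-mass $O(h)$. Let $\mathcal V_\ell$ consist of their middle intervals, and let $\mathcal V$ be the family of product cubes. Then $N:=|\mathcal V|\asymp2^{jd_i}$, and $N\ge4$ for small $\eta$.

Steps 4 and 5 construct $g=\sum_{Q\in\mathcal D_j}b_Q\chi_Q$ with

$$b_Q\ge0,\qquad\sum_Qb_Q^2\le\eta^2h^{2\nu},\qquad\mathbb Eg(Z)=\varepsilon. \tag{5}$$

In particular, $\varepsilon\le\|g\|_\infty\lesssim\eta h^\nu$. For $v\in\mathcal V$, put $g_v([u,z]):=\chi_v(u)g(z)$ and $f_v:=f_0+g_v$.

Bounded overlap gives $\|g_v\|_{H^s}^2\lesssim h^{d-2s}\sum_Qb_Q^2$ for $s=0$ and $s=\lceil\nu+d/2\rceil$. The interpolation inequality extends this to $s=\nu+d/2$, so $\|g_v\|_{\mathcal H}\lesssim\eta$. For small $\eta$, we obtain $\|f_v\|_{\mathcal H}\le B$ and $\|g\|_\infty\le b/2$.

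Under $f_v$, the optimal value is at least $b+\varepsilon$. Every action other than $(i,u)$ with $u\in3v$ has value at most $b$.

**Step 3: From information to regret.** Let $\kappa_v(a)$ be the Kullback–Leibler divergence of the feedback from $a$ under $f_0$ relative to that under $f_v$. Steps 4 and 5 also show

$$\sum_v\kappa_v(a)\lesssim\eta^22^{jd_i}\cdot\begin{cases}1/n_i&\text{if $a$ uses control set $i$,}\\ 1/(\varepsilon C)&\text{otherwise.}\end{cases} \tag{6}$$

If the expected regret under $f_0$ is at least $\varepsilon C$, we are done. Otherwise, under $f_0$, the other control sets are played at most $2\varepsilon C/b$ times in expectation. Control set $i$ is played at most $n_i$ times.

By the chain rule and (6), the divergences between the laws of the whole run under $f_0$ and under $f_v$ sum to $O(\eta^2N)$. This is at most $N/8$ for small $\eta$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

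Let $W_v$ be the fraction of the budget spent on actions $(i,u)$ with $u\in3v$. Since $\sum_vW_v\le1$,

$$\frac1N\sum_v\mathbb E_{f_v}W_v\le\frac1N+\frac14\le\frac12.$$

Every run spends at least $C-c_m\ge3C/4$. The average expected regret over $v$ is therefore at least $\varepsilon C/4$.

**Step 4: The observed model.** Let $g$ be the sum of $\chi_Q$ over the heavy cubes of level $j$, scaled to have mean $\varepsilon$. Its coefficients are at most $\varepsilon/\pi_j$. There are at most $\pi_jn_ih^{2\nu+d_i}$ heavy cubes, and $\varepsilon^2/\pi_j=\eta^22^{jd_i}/n_i$. This proves (5).

Write $\mathbb E_a$ for expectation over the query produced by $a$. Then $\kappa_v(a)=\mathbb E_ag_v^2/(2\sigma^2)$, and the $g_v$ have disjoint supports. For control set $i$,

$$\sum_v\kappa_v(a)\lesssim\mathbb Eg^2\le\varepsilon\|g\|_\infty\lesssim\varepsilon^2/\pi_j.$$

For any other control set, (4) gives

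$$\sum_v\kappa_v(a)\lesssim\|g\|_\infty^2\lesssim\frac{\varepsilon h^\nu}{\pi_j}\le\frac{\varepsilon}{\pi_jc_i}=\frac{\eta^22^{jd_i}}{\varepsilon C}.$$

This proves (6).

**Step 5: The hidden model.** For each variable let $w_\ell:=\sum_Q\mathcal P_\ell(Q)^2\in[h,1]$, summing over level-$j$ intervals. For $\ell\notin\mathcal I_i$, let $g^{(\ell)}$ be $\sum_Q\mathcal P_\ell(Q)\chi_Q$ divided by its $\mathcal P_\ell$-mean. That mean is at least $w_\ell$. Hence the squared coefficients of $g^{(\ell)}$ sum to at most $1/w_\ell$, and $\|g^{(\ell)}\|_\infty^2\le3/w_\ell$.

Set $g(z):=\varepsilon\prod_{\ell\notin\mathcal I_i}g^{(\ell)}(z_\ell)$. Its squared coefficients sum to at most $\varepsilon^2/\omega_i(j)\le\eta^2h^{2\nu}$, which proves (5).

Let $\varphi$ be the noise density. All our instances take values in $[-B,B]$. The densities of $y$ under $f_0$ and $f_v$ therefore differ by at most $(\mathbb E_ag_v)\sup_{|t|\le B}|\varphi'(y-t)|$. Bounding the divergence by the $\chi^2$-divergence gives

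$$\kappa_v(a)\le(\mathbb E_ag_v)^2\int\frac{\sup_{|t|\le B}\varphi'(y-t)^2}{\inf_{|t|\le B}\varphi(y-t)}\,dy\lesssim(\mathbb E_ag_v)^2.$$

We claim that $\sum_v(\mathbb E_ag_v)^2\lesssim\varepsilon^2$ for every action. By convexity, it suffices to treat actions with a maximal control set $i'$. After $\varepsilon^2$ is taken out, the sum factors over the variables. The factor of $\ell$ is

- at most 1 if $\ell$ lies in both or neither of $\mathcal I_i$ and $\mathcal I_{i'}$;
- $O(h)$ if $\ell\in\mathcal I_i\setminus\mathcal I_{i'}$, by the choice of $\mathcal V_\ell$;
- at most $3/w_\ell$ if $\ell\in\mathcal I_{i'}\setminus\mathcal I_i$.

It remains to check that

$$h^{|\mathcal I_i\setminus\mathcal I_{i'}|}\prod_{\ell\in\mathcal I_{i'}\setminus\mathcal I_i}w_\ell^{-1}\le1. \tag{7}$$

If $d_{i'}\le d_i$, this follows from $w_\ell\ge h$. If $d_{i'}>d_i$, then (4) gives $c_{i'}2^{jd_{i'}}>c_i2^{jd_i}\ge c_iG$. The maximizing choice of $(i,j)$ then forces

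$$Ch^{2\nu}\omega_{i'}(j)\le c_iG\le Ch^{2\nu}\omega_i(j).$$

Since $w_\ell\ge h$, the left side of (7) is at most $\omega_{i'}(j)/\omega_i(j)\le1$. This proves the claim.

Finally, $\varepsilon^2\le\eta^22^{jd_i}/n_i$, and $\varepsilon c_i\lesssim1$ by (4). Both cases of (6) follow. ∎

### A.2 Proof of Lemma 4.2

Let $\mathbb E_{t-1}$ condition on the past and on $a_t=(i,u_t)$. Define $\bar V_t:=I+\sum_{s\le t}\mathbb E_{s-1}[\psi_s\otimes\psi_s]$. We first compare $V_t$ with $\bar V_t$, using the supermartingale method of [16].

Let $\Pi$ project onto the span of the features of a grid of $C^{O(1)}$ points, fine enough that $\|\phi(x)-\Pi\phi(x)\|\le1/C$ for all $x$. On the range of $\Pi$, put $X_t:=\Pi\psi_t\otimes\Pi\psi_t$. Since $0\preceq X_t\preceq I$,

$$\log\mathbb E_{t-1}e^{-X_t}\preceq\mathbb E_{t-1}e^{-X_t}-I\preceq-\tfrac12\mathbb E_{t-1}X_t.$$

By Lemma A.3, $\operatorname{tr}\exp\sum_{s\le t}(\frac12\mathbb E_{s-1}X_s-X_s)$ is a nonnegative supermartingale with initial value $C^{O(1)}$. By Ville's inequality, with probability at least $1-C^{-2}$, the matrix in the exponent is $\preceq O(\log C)I$ for all $t$. Removing the projections changes each $X_s$ by at most $2/C$ in norm, and $T\le C$. Hence

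$$V_t^{-1}\preceq O(\log C)\,\bar V_t^{-1}\quad\text{for all }t\le T. \tag{8}$$

Now take the partition $E_1,\ldots,E_J$ of Lemma A.1 with $n=n_i$, omitting null sets. Let $p_j:=P(E_j)$, and let $\Lambda_j$ be the restriction of $P$ to $E_j$ divided by $\sqrt{p_j}$. Its mass is at most 1. Put $\psi_t^j:=\int\phi([u_t,z])\,d\Lambda_j(z)$, so that $\bar\phi_{a_t}=\sum_j\sqrt{p_j}\,\psi_t^j$.

By Cauchy–Schwarz, $\langle v,\psi_t^j\rangle^2\le\mathbb E_{t-1}\langle v,\psi_t\rangle^2$ for every $v\in\mathcal H$. Thus $\bar V_t\succeq I+\sum_{s\le t}\psi_s^j\otimes\psi_s^j$. The level-$j$ cubes in $E_j$ are light, so

$$n_i2^{-2j\nu}\sum_{Q\in\mathcal D_j}\Lambda_j(Q)^2\le2^{jd_i}.$$

Lemma A.2 now gives $\sum_t\|\psi_t^j\|^2_{\bar V_{t-1}^{-1}}\lesssim2^{jd_i}\log C$. Cauchy–Schwarz over the $J\lesssim\log C$ parts, followed by Lemma A.1(a), yields

$$\sum_t\|\bar\phi_{a_t}\|^2_{\bar V_{t-1}^{-1}}\lesssim\log^2C\sum_jp_j2^{jd_i}\lesssim\Gamma_i^{\rm obs}(n_i)\log^2C.$$

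Combining this with (8) proves the lemma. ∎

### A.3 Proof of Theorem 4.3

By Theorem 4.1, $\rho^\star=\max_{i\in\mathcal M}(1+e_i^\star)/2$, where $e_i^\star:=\limsup_{n\to\infty}\log\Gamma_i^\star(n)/\log n$.

Fix $i$ and $1<q<2$. The function $\Gamma_i^\star$ is nondecreasing and is $O(n)$ on $(0,\infty)$. Hence $\int_0^\infty\Gamma_i^\star(n)n^{-q}dn$ converges if $q>1+e_i^\star$. It diverges if $q<1+e_i^\star$, because convergence and monotonicity imply $\Gamma_i^\star(n)=O(n^{q-1})$.

For $x,y\ge0$,

$$\int_0^\infty\min\{x,ny\}\,n^{-q}dn=\frac{x^{2-q}y^{q-1}}{(q-1)(2-q)}.$$

Integrating term by term gives

$$(q-1)(2-q)\int_0^\infty\Gamma_i^\star(n)n^{-q}dn=\sum_j2^{j(d_i(2-q)-2\nu(q-1))}\cdot\begin{cases}\sum_{Q\in\mathcal D_j}P(Q)^q&\text{(observed),}\\ \omega_i(j)^{q-1}&\text{(hidden).}\end{cases}$$

Let $\tau(q):=(q-1)D_i(q)$ and $\tau(1):=0$. Each function $q\mapsto-j^{-1}\log_2\sum_QP(Q)^q$ is concave and lies between $0$ and $(d-d_i)(q-1)$ on $[1,\infty)$. It is therefore nondecreasing and $(d-d_i)$-Lipschitz. The lower limit $\tau$ inherits these properties. Define

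$$\Phi^{\rm obs}(q):=2\nu(q-1)+\tau(q)-d_i(2-q),$$

and define $\Phi^{\rm hid}$ by replacing $\tau(q)$ with $(q-1)\tau(2)$.

By the root test, the series converges when $\Phi^\star(q)>0$ and diverges when $\Phi^\star(q)<0$. Each $\Phi^\star$ is continuous, strictly increasing, negative at 1 and positive at 2. Its unique root is therefore $1+e_i^\star$. Substituting $q=2\rho$ in $\Phi^\star(q)=0$ gives the stated equations. ∎

### A.4 Proof of Proposition 4.4

(a) Concavity gives $\tau(q)\ge(q-1)\tau(2)$ on $[1,2]$. Equality at one interior point forces equality throughout. So either $D_i$ is constant on $(1,2]$ and $\Phi^{\rm obs}=\Phi^{\rm hid}$, or $\Phi^{\rm obs}>\Phi^{\rm hid}$ on all of $(1,2)$.

(b) Let $q=2\rho_i^{\rm obs}$. The $\ell^q$ norm dominates the $\ell^2$ norm, so $\tau(q)\le q\tau(2)/2$. Also $q-1\le q/2$. Therefore

$$d_i(2-q)=2\nu(q-1)+\tau(q)\le\tfrac q2\big(2\nu+D_i(2)\big).$$

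This rearranges to $\rho_i^{\rm hid}\le2/(4-q)=1/(2-\rho_i^{\rm obs})$. Taking maxima over $i$ and using (a) places every pair in the stated region.

For the converse, fix $\alpha\ge0$ and $0<\theta<1$. Use a single control set of size $p$, together with $\lfloor\alpha p\rfloor$ uniform variables and $p^2$ variables distributed as $\mathrm{Beta}(\theta/p,1)$. The sums $\sum_QP(Q)^q$ factor over variables, so (2) gives

$$\tau(q)=\lfloor\alpha p\rfloor(q-1)+p^2\min\{q-1,\theta q/p\}.$$

For every $q\in(1,2]$, we have $\Phi^{\rm obs}(q)/p\to\alpha(q-1)+\theta q-(2-q)$ as $p\to\infty$. Hence $2\rho^{\rm obs}$ tends to the root of this limit, while

$$\rho^{\rm hid}\to\frac12+\frac1{2(1+\alpha+2\theta)}.$$

Fix $q\in(1,2)$ and move $(\alpha,\theta)$ along the segment $\alpha(q-1)+\theta q=2-q$. The limit of $\rho^{\rm obs}$ stays at $q/2$. The limit of $\rho^{\rm hid}$ moves continuously from $q/2$, as $\theta\to0$, to $2/(4-q)$, at $\alpha=0$. These pairs are dense in the region.

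Finally, $1/(2-x)-x$ decreases on $[1/2,1]$ and equals $1/6$ at $x=1/2$. ∎

### A.5 Other Lemmas

Fix $i\in\mathcal M$, $P=\mathbb P^{-i}$ and $n\ge2$. Call $Q\in\mathcal D_j$ *heavy* if $P(Q)>2^{j(2\nu+d_i)}/n$, and *light* otherwise. Let $\pi_j$ be the total mass of the heavy cubes of level $j$. Let $E_j$ be the union of the light cubes of level $j$ whose parent is heavy, and let $J:=\lceil\log_2n\rceil$.

**Lemma A.1.**

*(a) The sets $E_1,\ldots,E_J$ partition $[0,1]^{d-d_i}$, with $P(E_j)\le\pi_{j-1}$. Moreover, $\Gamma_i^{\rm obs}(n)\asymp\sum_{j<J}2^{jd_i}\pi_j$.*

*(b) $\Gamma_i^{\rm hid}(n)$ is within a constant factor of its largest term.*

*(c) $\Gamma_i^{\rm hid}(n)\ge\Gamma_i^{\rm obs}(n)\gtrsim n^{d_i/(2\nu+d)}$.*

*Proof.* (a) The root is heavy, parents of heavy cubes are heavy, and no cube of level $J$ or more is heavy. This gives the partition and the bound on $P(E_j)$. The heavy cubes contribute exactly $\sum_j2^{jd_i}\pi_j$ to $\Gamma_i^{\rm obs}(n)$. Every light cube equals or descends from a level-$j$ cube $Q\subseteq E_j$, for some $j$. Such a $Q$ and its descendants contribute at most $\sum_{l\ge j}n2^{-2l\nu}P(Q)^2\lesssim2^{jd_i}P(Q)$. Sum over $Q$ and use $P(E_j)\le\pi_{j-1}$.

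(b) The first argument of the minimum increases geometrically in $j$. The second decreases at least geometrically, because $\omega_i$ is nonincreasing.

(c) A sum of minima is at most the minimum of the sums. For the second inequality, take the largest $j$ with $2^{j(2\nu+d)}\le n/2$. The light cubes of that level have total mass at most $2^{j(d-d_i)}2^{j(2\nu+d_i)}/n\le1/2$, so $\pi_j\ge1/2$. ∎

**Lemma A.2.** *Let $\Lambda$ be a measure on $[0,1]^{d-d_i}$ of mass at most 1. For any $u_1,\ldots,u_T$ with $T\le n$, let $\psi_t:=\int\phi([u_t,z])\,d\Lambda(z)$. Then, for every $j\ge0$,*

$$\sum_{t\le T}\|\psi_t\|^2_{V_{t-1}^{-1}}\lesssim2^{jd_i}\log n+n2^{-2j\nu}\sum_{Q\in\mathcal D_j}\Lambda(Q)^2.$$

*Proof.* Put $h:=2^{-j}$ and $\omega:=\sum_Q\Lambda(Q)^2$. Splitting into pairs of cubes and using $2\Lambda(Q)\Lambda(Q')\le\Lambda(Q)^2+\Lambda(Q')^2$ gives

$$A(l):=\iint e^{-\|z-z'\|^2/(2l^2)}d\Lambda\,d\Lambda\le\omega\max_Q\sum_{Q'}e^{-\operatorname{dist}(Q,Q')^2/(2l^2)}\lesssim\omega\max\{1,l/h\}^d.$$

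Let $S$ be the finite measure $\mathbb E\big[A(L)\,\mathcal N(0,L^{-2}I)\big]$ on $\mathbb R^{d_i}$. By (1), the $\psi_t$ have the same Gram matrix $\mathbf K$ as the functions $w\mapsto e^{\mathrm iw\cdot u_t}$ in $L^2(S)$.

Fix an integer $r>\nu+d/2$. If $u$ lies in the dyadic cube of side $h$ with center $u_0$, approximate $e^{\mathrm iw\cdot u}$ by

$$\mathbf 1\{\|w\|\le1/h\}\ e^{\mathrm iw\cdot u_0}\sum_{p<r}\frac{(\mathrm iw\cdot(u-u_0))^p}{p!}.$$

All these approximants lie in one subspace of dimension $O(2^{jd_i})$. The pointwise error is $O(\min\{1,h\|w\|\}^r)$, and its mean square under $\mathcal N(0,l^{-2}I)$ is $O(\min\{1,h/l\}^{2r})$. The squared distance to the subspace is therefore

$$\lesssim\omega\int_0^\infty l^{2\nu-1}\min\{1,h/l\}^{2r-d}\,dl\lesssim\omega h^{2\nu}.$$

Projecting onto the subspace and its complement writes $\mathbf K=\mathbf K_1+\mathbf K_2$, with both terms positive semidefinite. The matrix $\mathbf K_1$ has rank $O(2^{jd_i})$ and trace at most $n$, and $\operatorname{tr}\mathbf K_2\lesssim n\omega h^{2\nu}$. Since $\|\psi_t\|\le1$ and $x\le2\log(1+x)$ on $[0,1]$, the determinant identity for rank-one updates gives

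$$\sum_t\|\psi_t\|^2_{V_{t-1}^{-1}}\le2\log\det(I+\mathbf K)\le2\operatorname{rank}(\mathbf K_1)\log(1+n)+2\operatorname{tr}\mathbf K_2.$$

This is the claimed bound. ∎

**Lemma A.3** ([15], Corollary 3.3). *For a fixed self-adjoint matrix $H$ and a bounded random self-adjoint matrix $X$,*

$$\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp\big(H+\log\mathbb Ee^X\big).$$

## B Limitations

The results concern Matérn kernels and worst-case cumulative regret. They leave logarithmic gaps and do not cover budgets below $(2c_m)^{K_0}$. The exponents are upper limits, since we assume no regular scaling of the distributions. Alg. 1 is designed for the analysis: its grids are polynomial in $C$ only for fixed $d$ and $\nu$, and we have not evaluated it empirically.
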